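# Exact Selection of Multiple Bandit Arms: Analytic Rules at a Dimension-Free Cost per Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose a subset of $n$ noisy arms so that the choice has *exactly* the distribution that a given randomized rule would produce from the true means. Rewards are $[0,1]$-valued or unit-variance Gaussian, and we count pulls rather than computation. Suppose the rule's log-probabilities extend analytically to a strip of half-width $r\le1$ in every mean, with partial derivatives at most $1/r$ there. We show that $O(1/r^2)$ pulls per arm suffice, with exponential tails and constants independent of $n$.

For Boltzmann selection at temperature $\epsilon\le1$ from any nontrivial weighted family of subsets, we prove a matching converse under Gaussian rewards. The best scale of exponential tail is $\Theta(1/(s\epsilon)^2)$, where $s$ is the half-width of the zero-free strip of the partition function. In particular, $m$-subsets, spanning trees and determinantal bases need only $O(1/\epsilon^2)$ pulls per arm. Bounded covariance cannot replace zero-freeness, even in expectation. For $m$-subsets we also give one algorithm whose expected pulls are optimal, up to a universal constant, for every arm of every Gaussian instance.

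## 1. Introduction

Many stochastic optimizers repeatedly select part of a population according to fitness values that can only be sampled. Kalyanakrishnan & Stone (2010) formalize this step as Explore-$m$. They return $m$ nearly best arms out of $n$, with error probability $\delta$, using $O(\frac{n}{\epsilon^2}\log\frac m\delta)$ pulls. They also ask which instances are easy, and observe that evolutionary algorithms use selection schemes that Explore-$m$ does not cover.

We take up the question underlying that work: how many pulls does it take to remove the effect of noise on a selection scheme? We require the effect to be removed completely. An optimizer that uses fitness only through such selections then has the same distribution of trajectories as it would without noise, over any number of generations.

Exact simulation from samples is the subject of Bernoulli factories. For one coin, Nacu & Peres (2005) show that simulation with exponential tails corresponds to analyticity, with constants that depend on the function. For choosing one of $n$ arms with probability proportional to $e^{p_a/\epsilon}$, Dughmi et al. (2017) use $O(\frac{n^2}{\epsilon^4}\log\frac n\epsilon)$ pulls. The difficulty with subsets is that small errors on many arms accumulate, and controlling them by a union bound costs a factor that grows with the problem.

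Our main result is a simulation theorem with no such factor (Theorem 1). It applies to every rule satisfying the analyticity condition in the abstract, and it samples the arms independently of one another. For Boltzmann rules with Gaussian rewards, it leads to a characterization, up to a universal constant, of the exponential tails that exact algorithms can achieve (Theorem 2). For $m$-subsets with Gaussian rewards, we also determine the optimal expected number of pulls of each arm on each instance (Theorems 3 and 4). It is
$$\Theta\Big(1+\frac1{\epsilon(\epsilon+\Delta_a)}\Big),$$
where $\Delta_a$ is a smoothed version of the arm's usual gap.

Section 2 defines the problem. Section 3 contains the general algorithm and the characterization, and Section 4 the adaptive algorithm. Section 5 gives lower bounds on expected cost. Section 6 discusses related work and limitations.

## 2. Problem Statement

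Arm $a\in\{1,\dots,n\}$ yields independent rewards with unknown mean $p_a$. In the *bounded* model, rewards have arbitrary distributions on $[0,1]$. In the *Gaussian* model they are $\mathcal N(p_a,1)$, with $p\in\mathbb R^n$. An algorithm pulls arms adaptively and may use unlimited computation and internal randomness. We write $N_a$ for its number of pulls of arm $a$. All constants, including those in $O,\Omega,\Theta$, are universal.

A *selection rule* assigns to each $p\in\mathbb R^n$ a distribution $\pi_p$ on a finite set. An algorithm is *exact* if, on every instance of the model, it stops almost surely and its output has law $\pi_p$.

An algorithm has *budgets* $(B_a)$ if, on every instance, the $N_a$ are independent and $E\,e^{N_a/B_a}\le2$. This implies $E N_a\le B_a$. With a common budget $B$, it also implies $\sum_aN_a\le B(n+\ln\frac1\delta)$ with probability at least $1-\delta$.

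Let $r\in(0,1]^n$. A rule is *$r$-regular* if, for every outcome $x$, the function $p\mapsto\pi_p(x)$ has a holomorphic extension without zeros to $\{z\in\mathbb C^n:|\mathrm{Im}\,z_a|<r_a\ \forall a\}$, and on this set
$$|\partial_a\ln\pi_z(x)|\le1/r_a\quad\text{for all }a.\tag{1}$$

Our main example is *Boltzmann selection* at temperature $\epsilon\in(0,1]$. Take a family $\mathcal F\subseteq\{0,1\}^n$ of at least two subsets, with known weights $\nu(x)>0$, and set
$$\pi_p(x)=\frac{\nu(x)e^{\langle p,x\rangle/\epsilon}}{\Xi(p/\epsilon)},\qquad \Xi(z)=\sum_{x\in\mathcal F}\nu(x)e^{\langle z,x\rangle}.\tag{2}$$
An arm that belongs to all of the subsets, or to none, has no effect on (2), so we assume there is no such arm. By *$m$-subsets* we mean the family of all sets of size $m$, where $1\le m<n$ and $\nu\equiv1$. As $\epsilon\to0$ with distinct means, this rule picks the $m$ best arms.

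Write $\mathrm{sig}(t)=1/(1+e^{-t})$. Under (2), arm $a$ is selected with probability $\mathrm{sig}((p_a-c_a)/\epsilon)$, where the number $c_a$ depends only on the other means. Define
$$\Delta_a=|p_a-c_a|,\qquad K_a=1+\frac1{\epsilon(\epsilon+\Delta_a)}.$$
For $m$-subsets, $c_a$ tends to the $m^{th}$ largest of the other means as $\epsilon\to0$, so $\Delta_a$ tends to the usual gap.

## 3. Algorithms and Analysis

Our algorithm first converts the unknown reward noise into logistic noise of known scale. It then cancels that noise by adding an imaginary perturbation. Most of the work lies in showing that the result is a probability distribution.

We start by reducing the bounded model to the Gaussian one.

**Lemma 1.** *An arm with rewards in $[0,1]$ and mean $p$ can be used to generate an exact $\mathcal N(p,1)$ variable. The number of pulls has an exponential tail, uniformly over such arms.*

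*Proof.* Turn each reward $R$ into a flip that is heads with probability $R$. This gives a $p$-coin. Propose $y$ from the density proportional to $\exp(-y^2/2+y^+)$, and perform three independent tests:

- $\mathrm{Poisson}(y^+)$ flips are all heads;
- $\mathrm{Poisson}(y^-)$ flips are all tails;
- none of $\mathrm{Poisson}(1/2)$ pairs of flips shows two heads.

Accept if all three pass, and otherwise repeat. Given $y$, acceptance has probability $\exp(-y^+(1-p)-y^-p-p^2/2)$. So accepted values have density proportional to $e^{-(y-p)^2/2}$.

Neither the overall acceptance probability nor the law of a trial's cost depends on $p$, and that cost has a finite moment generating function. Hence both the event that more than $t$ trials are needed and the event that $t$ trials cost more than $Ct$ have probability exponentially small in $t$. □

By Wald's identity, Gaussian upper bounds on $EN_a$ carry over to the bounded model with a constant loss. The last step of the proof shows the same for budgets $B_a\ge1$. We therefore describe our algorithms for Gaussian arms.

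**PERTURB:** Let $Y(t)$ be the sum of an arm's first $t$ rewards. Interpolating with independent Brownian bridges makes $Y$ a Brownian motion with drift $p_a$. Reading it up to time $t$ costs $\lceil t\rceil$ pulls. Algorithm 1 tightens a lower and an upper bound until they meet.

> **Algorithm 1** PERTURB$(a,\lambda)$
> 1. Set $b=1/(2\lambda)$.
> 2. Maintain $LB(t)=\sup_{0<u\le t}\frac{Y(u)-b}{u}$ and $UB(t)=\inf_{0<u\le t}\frac{Y(u)+b}{u}$.
> 3. At the first time $\tau$ with $LB(\tau)=UB(\tau)$, return their common value $Z$.

**Lemma 2.** *For $t\le\tau$, the interval $[LB(t),UB(t)]$ contains $Z$ and has width at most $1/(\lambda t)$. For integers $j\ge0$ and real $c$,*
$$P(\tau>16j/\lambda^2)\le2^{-j},\qquad P(Z>c)=\mathrm{sig}((p_a-c)/\lambda).$$

*Proof.* The bounds are continuous and monotone, so the intervals are nested. Taking $u=t$ bounds the width.

If $\tau>t$, some $c$ satisfies $|Y(u)-cu|<b$ for all $u\le t$. Then every second difference of $Y$ within $[0,t]$ has modulus below $4b$. On consecutive blocks of length $64b^2=16/\lambda^2$, the second differences formed from endpoints and midpoint are independent $\mathcal N(0,64b^2)$ variables. Each has modulus below $4b$ with probability less than $1/2$. This proves the tail bound.

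If $Z>c$, then $Y(u)-cu$ leaves $(-b,b)$ at the top. If $Z<c$, it leaves at the bottom. The probability of leaving at the top is $\mathrm{sig}(2b(p_a-c))$, which is continuous in $c$. This identifies the law of $Z$. □

Thus $Z=p_a+\lambda\xi$, with $\xi$ standard logistic. For polynomials, the next identity is the classical inversion formula for Bernoulli polynomials.

**Lemma 3.** *Let $\xi$ be standard logistic, and let $U$ be independent and uniform on $[-\pi,\pi]$. If $f$ is bounded and holomorphic on a neighborhood of $\{|\mathrm{Im}\,z|\le\pi\}$, then $Ef(\xi+iU)=f(0)$.*

*Proof.* Let $F'=f$ and $F(0)=0$, so that $E f(y+iU)=\frac{F(y+i\pi)-F(y-i\pi)}{2\pi i}$. Put $k(z)=1/(4\sinh^2(z/2))$. Then $-k(y\pm i\pi)$ is the logistic density at $y$. Hence $Ef(\xi+iU)$ is $\frac1{2\pi i}$ times the integral of $kF$ around the strip. The vertical sides contribute nothing, since $k$ decays exponentially and $F$ grows at most linearly. The only possible pole is at $0$, with residue $f(0)$. □

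**CANCEL:** Algorithm 2 applies this cancellation to every coordinate. Its pulls depend on the rule only through $r$.

> **Algorithm 2** CANCEL$(\pi,r)$
> 1. For each arm $a$, set $Z_a\leftarrow$ PERTURB$(a,\ r_a/(100\pi))$.
> 2. Let $\tilde\pi(x)=E_U\,\pi_{Z+iU}(x)$, where the $U_a$ are independent and uniform on $[-r_a/100,\ r_a/100]$.
> 3. Return a sample from $\tilde\pi$.

Line 3 requires $\tilde\pi\ge0$. The phase of $\pi_{Z+iU}(x)$ can vary by an amount proportional to $n$, so positivity does not hold pointwise in $U$. It comes from the following lemma, whose constants do not depend on $n$.

**Lemma 4.** *Let $f$ be holomorphic and without zeros on $\{\zeta\in\mathbb C^n:\max_a|\zeta_a|<2\}$, with $|\partial_a\ln f|\le1/2$ for all $a$. Let $\mu=\mu_1\times\dots\times\mu_n$ be a product of probability measures on the disc $\{|\zeta|\le\eta\}$, where $\eta=1/50$. Then $\int f\,d\mu\ne0$.*

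*Proof.* Let $|g|_\infty$ denote the supremum of $|g|$ on the closed unit polydisc. For a polynomial $g$, write $g=\sum_j\zeta_a^jg_{a,j}$, where $g_{a,j}$ does not depend on $\zeta_a$.

*Step 1: a coefficient bound.* If $g$ is homogeneous of degree $k\ge1$ and $j\ge1$, then on the unit polydisc
$$\sum_a|g_{a,j}(\zeta)|\le11k\,|g|_\infty.\tag{3}$$
To see this, first suppose $\max_a|\zeta_a|\le k/(k+1)$. The Poisson kernel $P_{\zeta_a}(\omega)$, taken relative to the uniform probability on the unit circle, is at least $1/(2k+1)$. So for complex $v_a$ with $|v_a|\le1/(4k+2)$,
$$P_{\zeta_a}(\omega)+2\,\mathrm{Re}(v_a\bar\omega^j)$$
is a probability density. For $l\ge0$, the mean of $\omega^l$ under it is $\zeta_a^l+v_a\mathbf 1\{l=j\}$.

Let $G(v)$ be the mean of $g$ under the product of these densities. Then $G$ is a polynomial in $v$, with $|G|\le|g|_\infty$ and $\partial_aG(0)=g_{a,j}(\zeta)$. Choose unimodular $u_a$ with $u_ag_{a,j}(\zeta)=|g_{a,j}(\zeta)|$. Cauchy's estimate for $t\mapsto G(tu)$ gives
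$$\sum_a|g_{a,j}(\zeta)|\le(4k+2)|g|_\infty.$$
The $g_{a,j}$ are homogeneous of degree $k-j\le k-1$. Rescaling to the unit polydisc proves (3), since $(1+1/k)^{k-1}(4k+2)\le4ek<11k$.

*Step 2: conditional moments.* Define
$$M_{a,j}=\frac{\int\zeta_a^jf\,d\mu_a}{\int f\,d\mu_a}.$$
Moving $\zeta_a$ from $0$ to a point of the support of $\mu_a$ multiplies $f$ by $e^w$ with $|w|\le1/100$. So the denominator never vanishes, and $M_{a,j}$ is holomorphic with $|M_{a,j}|\le2\eta^j$ on the polydisc of radius $2$. By Cauchy's estimate, its homogeneous part of degree $l$ is at most $2\eta^j2^{-l}$ on the unit polydisc.

*Step 3: a contraction.* Let $\mathcal A$ be the space of series $g=\sum_kg_k$ of homogeneous polynomials with $\|g\|=\sum_k|g_k|_\infty<\infty$. It contains every function holomorphic on the polydisc of radius $2$. The functional $\Lambda(g)=\int gf\,d\mu$ is bounded on $\mathcal A$.

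If $g$ is homogeneous of degree $k\ge1$, Euler's identity reads $g=\frac1k\sum_{j\ge1}j\sum_a\zeta_a^jg_{a,j}$. Integrating each term over its own $\zeta_a$ first gives
$$\Lambda(g)=\Lambda(g^*),\qquad g^*=\frac1k\sum_{j\ge1}j\sum_aM_{a,j}\,g_{a,j}.$$
Expand each $M_{a,j}$ into homogeneous parts and apply (3):
$$\|g^*\|\le\frac1k\sum_{j\ge1}j\sum_{l\ge0}2\eta^j2^{-l}\cdot11k|g|_\infty=\frac{44\eta}{(1-\eta)^2}|g|_\infty\le0.92\,|g|_\infty.$$

Now suppose $\Lambda(1)=0$. Then $|\Lambda(g)|\le0.92\|\Lambda\|\,|g|_\infty$ for homogeneous $g$ of every degree. Summing over degrees gives $\|\Lambda\|\le0.92\|\Lambda\|$, so $\Lambda=0$. But $1/f\in\mathcal A$ and $\Lambda(1/f)=1$, a contradiction. □

**Theorem 1.** *For every $n$ and every $r$-regular rule, CANCEL is exact and has budgets $B_a=O(1/r_a^2)$. This holds in both the Gaussian and the bounded model.*

*Proof.* Fix $Z$ and $x$, and let $\phi(t)=E_U\,\pi_{Z+itU}(x)$ for $t\in[0,1]$. This function is continuous, and $\phi(0)>0$. It is real, because $\pi_{\bar z}=\overline{\pi_z}$ and $U$ is symmetric. Lemma 4, in the coordinates $\zeta_a=2(z_a-Z_a)/r_a$, shows that $\phi$ never vanishes. Therefore $\tilde\pi(x)=\phi(1)>0$.

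By analytic continuation, $\sum_x\pi_z(x)=1$ throughout the strip. So $\tilde\pi$ is a probability distribution.

By (1), $|\pi_z(x)|\le e^n$ on the strip. We may thus apply Lemma 3 to one coordinate at a time, obtaining $E\,\tilde\pi(x)=\pi_p(x)$. The budgets follow from Lemmas 1 and 2. □

For Boltzmann selection, regularity is governed by the zeros of $\Xi$. These zeros also constrain every exact algorithm. Say that $\Xi$ is *zero-free with widths $(s_a)$* if $\Xi(z)\neq0$ whenever $|\mathrm{Im}\,z_a|<s_a$ for all $a$.

**Theorem 2.** *Consider any Boltzmann rule (2).*

*(a) If $\Xi$ is zero-free with widths $s_a\in(0,\pi]$, then in both models there is an exact algorithm with budgets $O(1/(s_a\epsilon)^2)$.*

*(b) In the Gaussian model, suppose an exact algorithm has $E\exp(\sum_aN_a/B_a)<\infty$ on every instance. Then $\Xi$ is zero-free with widths $\sqrt{2/B_a}/\epsilon$.*

*In particular, if $s$ is the largest common zero-free width, the optimal common budget in the Gaussian model is $\Theta(1/(s\epsilon)^2)$.*

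*Proof.* (a) Fix the coordinates other than $a$ within their strips, and write $\Xi=A_0+A_1e^{z_a}$. Put $q=A_1e^{z_a}/\Xi$. The derivative of $\ln(e^{\langle z,x\rangle}/\Xi)$ in $z_a$ is $x_a-q$. If $A_0A_1=0$, it has modulus at most $1$.

Otherwise $\Xi$ vanishes on a set $w+2\pi i\mathbb Z$, all of whose points have imaginary part at least $s_a$ in modulus. We have
$$q=\frac1{1-e^{w-z_a}},\qquad 1-q=\frac1{1-e^{z_a-w}}.$$
For $|\mathrm{Im}\,z_a|\le s_a/2$, the number $\mathrm{Im}(w-z_a)$ is at distance at least $s_a/2$ from $2\pi\mathbb Z$. Both denominators then have modulus at least $\sin(s_a/2)\ge s_a/\pi$. The rule is therefore regular with $r_a=\epsilon s_a/\pi$, and Theorem 1 applies.

(b) Fix $p,u\in\mathbb R^n$ with $u_a^2<2/B_a$ for all $a$. With $Y_a$ the reward sum of arm $a$, put
$$W=\sum_au_a(Y_a(N_a)-p_aN_a),\qquad I=\sum_au_a^2N_a.$$
For real $t$, the likelihood ratio of the instance $p+tu$ to $p$ is $e^{tW-t^2I/2}$. Fix $x\in\mathcal F$. By exactness,
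$$H(t):=E_p\big[\mathbf 1\{\text{output}=x\}\,e^{tW-t^2I/2}\big]=\pi_{p+tu}(x).$$

By assumption, $E_pe^{\alpha I/2}<\infty$ for some $\alpha>1$. Since $E_pe^{\pm W-I/2}=1$, Cauchy–Schwarz gives $E_pe^{|W|/2}<\infty$. On the rectangle $|\mathrm{Re}\,t|<\gamma$, $|\mathrm{Im}\,t|<1+\gamma$, the integrand defining $H$ has modulus at most $e^{\gamma|W|+(1+\gamma)^2I/2}$. For small $\gamma$ this is integrable, by Hölder's inequality, so $H$ is holomorphic there. The identity
$$H(t)\,\Xi((p+tu)/\epsilon)=\nu(x)e^{\langle p+tu,x\rangle/\epsilon}$$
thus extends to $t=i$. Hence $\Xi((p+iu)/\epsilon)\ne0$.

For the last claim, note that $0<s\le\pi$. All terms of $\Xi$ have positive real part when the imaginary parts are small. When all coordinates but one are real, $\Xi$ has a zero whose remaining coordinate has imaginary part $\pi$. □

**Examples.** The polynomial $\sum_x\nu(x)\prod_aw_a^{x_a}$ has the *half-plane property* if it is nonzero whenever every $\mathrm{Re}\,w_a>0$. In that case $s\ge\pi/2$. The property holds for:

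- $m$-subsets and spanning trees of a connected graph (Choe et al., 2004);
- bases of a spanning set of real vectors, weighted by squared determinant (Choe et al., 2004);
- all homogeneous strongly Rayleigh measures (Borcea et al., 2009).

For each of these families the output is always exact. The total number of pulls is $O((n+\log\frac1\delta)/\epsilon^2)$ with probability at least $1-\delta$.

## 4. Adapting to the Instance

CANCEL samples clearly good and clearly bad arms as much as borderline ones. For $m$-subsets we now remove this waste. Like the Adapt algorithm of Kalyanakrishnan & Stone (2010), we compare arms with a common cutoff. Here the choice of cutoff affects the cost but never the law of the output.

**CUTOFF:** For $z\in\mathbb R^n$, let $h(z)$ and $l(z)$ be its $m^{th}$ and $(m+1)^{th}$ largest entries. Let $G_a(z)=\max\{z_a-l(z),\,h(z)-z_a\}$.

> **Algorithm 3** CUTOFF$(m,\epsilon)$
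> 1. Start PERTURB$(a,\epsilon)$ on every arm, with one pull each. Let $z_a$ and $w_a$ be the current midpoint and width of arm $a$'s interval. Once its bounds have met, the interval is $\{Z_a\}$.
> 2. While some arm has $w_a>G_a(z)/8$, pull the widest such arm.
> 3. Return $\hat c=(h(z)+l(z))/2$.

Let $Z_a=p_a+\epsilon\xi_a$ and $\tau_a$ be the output and duration that PERTURB would have if run to completion. Let $S(c)=\#\{a:Z_a>c\}$. For fixed $c$ this is a sum of independent Bernoulli variables, so its mass function is log-concave. Call a number $c$ *central* if $P(S(c)\ge m)\ge1/4$ and $P(S(c)\le m)\ge1/4$.

**Lemma 5.** *CUTOFF pulls arm $a$ $O(K_a)$ times in expectation. Its output is central with probability at least $1/2$, and*
$$E\frac1{\epsilon+|p_a-\hat c|}=O\Big(\frac1{\epsilon+\Delta_a}\Big).$$

*Proof.* At any stage, write $h=h(z)$, $l=l(z)$ and $g=h-l$. Let $w$ be the width of the arm about to be pulled, with $w=0$ at termination, and put $d=\max\{w,g/8\}$. Since $G_b(z)=g+\mathrm{dist}(z_b,[l,h])$, every arm satisfies
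$$|Z_b-z_b|\le d+\mathrm{dist}(z_b,[l,h])/8.$$
So $z_b\ge h$ implies $Z_b\ge h-d$, and $z_b\le l$ implies $Z_b\le l+d$. Arms at $h$ or $l$ move by at most $d$. Consequently
$$|h(Z)-h|\le d,\qquad|l(Z)-l|\le d.\tag{4}$$

Suppose arm $a$ is about to be pulled after $t$ earlier pulls. Then $d=w_a\le1/(\epsilon t)$ and $t<\tau_a$. By (4), $G_a(Z)\le G_a(z)+2w_a\le10w_a$. Hence
$$N_a\le1+\min\Big\{\tau_a,\frac{10}{\epsilon G_a(Z)}\Big\}\le1+\frac{\epsilon^2\tau_a+10}{\epsilon(\epsilon+G_a(Z))}.\tag{5}$$
At termination $d=g/8$, so (4) places $\hat c$ in the middle third of $[l(Z),h(Z)]$. Thus
$$|Z_a-\hat c|\ge G_a(Z)/3.\tag{6}$$

Let $M_a$ be the $m^{th}$ largest of the $Z_b$ with $b\ne a$. Then $G_a(Z)=|Z_a-M_a|$, and $M_a$ is independent of $(\xi_a,\tau_a)$. Let $S_a(c)$ be $S(c)$ with arm $a$ omitted. Lemma 2 and the definition of $c_a$ give
$$\frac{P(S_a(c)=m)}{P(S_a(c)=m-1)}=e^{(c_a-c)/\epsilon}.$$
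Take $c=c_a+t$ with $t\ge0$. By log-concavity, all later ratios are also at most $e^{-t/\epsilon}$, so $P(S_a(c)\ge m)\le e^{-t/\epsilon}$. The symmetric argument applies at $c_a-t$. Therefore $P(|M_a-c_a|>t)\le2e^{-t/\epsilon}$. Taking $t=\Delta_a/2$ yields
$$E\frac1{\epsilon+|p_a-M_a|}=O\Big(\frac1{\epsilon+\Delta_a}\Big).\tag{7}$$

For any $y$, the numbers $\epsilon+|Z_a-y|$ and $\epsilon+|p_a-y|$ differ by a factor of at most $1+|\xi_a|$. So (5) and (6) imply
$$N_a\le1+\frac{(\epsilon^2\tau_a+10)(1+|\xi_a|)}{\epsilon(\epsilon+|p_a-M_a|)},\qquad\frac1{\epsilon+|p_a-\hat c|}\le\frac{3(1+|\xi_a|)^2}{\epsilon+|p_a-M_a|}.$$
The numerators have bounded means and are independent of $M_a$. Both expectation bounds now follow from (7).

Finally, $F(c)=P(S(c)\ge m)$ is the survival function of the continuous variable $h(Z)$. Since $\hat c\le h(Z)$, we have $F(\hat c)\ge F(h(Z))$, and the latter is uniform on $[0,1]$. So the first condition for centrality fails with probability at most $1/4$. The second is symmetric. □

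**COALESCE:** Given $c$, a *coin vector* $X$ has independent entries with $P(X_a=1)=\mathrm{sig}((p_a-c)/\epsilon)$. We obtain $X_a$ from a fresh path by recording the side on which $Y(t)-ct$ leaves $(-b,b)$, with $b=1/(2\epsilon)$. This is Wald's sequential test. Its mean duration is $b\tanh(b|p_a-c|)/|p_a-c|$, so its expected number of pulls is at most
$$1+\frac1{\epsilon(\epsilon+|p_a-c|)}.\tag{8}$$

For every $c$, a coin vector conditioned on having $m$ ones has law $\pi_p$. Plain rejection can require order $\sqrt m$ attempts, so we use coupling from the past (Propp & Wilson, 1996). For $v\in\{0,1,2,3\}^n$, let $Q_v$ be the law of independent bits with means $v_a/3$. Let $A(v)$ be the probability under $Q_v$ of exactly $m$ ones.

> **Algorithm 4** COALESCE$(m,\epsilon)$
>
> For $j=1,2,\dots$, using fresh samples:
> 1. Set $c\leftarrow$ CUTOFF$(m,\epsilon)$. Draw coin vectors $X^1,\dots,X^5$ and a uniform $U\in[0,1]$.
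> 2. Set $v'=X^3+X^4+X^5$. If $A(v')>0$, draw $x'$ from $Q_{v'}$ conditioned on $m$ ones.
> 3. For each $m$-subset $x$, define $\Phi_j(x)=x'$ if $U\cdot A(x+X^1+X^2)<A(v')$, and $\Phi_j(x)=x$ otherwise.
> 4. Let $D$ be the Hamming distance between $X^1$ and $X^2$. If $2U/\sqrt{1+D}<A(v')$, return $\Phi_1\circ\dots\circ\Phi_{j-1}(x')$.

**Theorem 3.** *For Boltzmann selection of $m$-subsets, in both models, COALESCE is exact and has $EN_a=O(K_a)$ for every arm on every instance.*

*Proof.* *Each $\Phi_j$ preserves $\pi_p$.* Fix $c$. Let $R$ be the law of a sum of three coin vectors, and let $\rho=P(S(c)=m)$. Given that the sum is $v$, any one of the three vectors has law $Q_v$. So if $x\sim\pi_p$ and $v=x+X^1+X^2$, the pair $(x,v)$ has mass $R(v)Q_v(x)/\rho$. The probability of starting at $(x,v)$ and accepting $(x',v')$ is
$$\frac{R(v)Q_v(x)\,R(v')Q_{v'}(x')}{\rho\,\max\{A(v),A(v')\}}.$$
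This is symmetric in the two pairs, which proves invariance.

*The test in line 4 makes $\Phi_j$ constant.* For every $x$, at least $D$ entries of $v=x+X^1+X^2$ lie in $\{1,2\}$. Fourier inversion gives
$$A(v)\le\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1-\tfrac89\sin^2\tfrac t2\Big)^{D/2}dt\le\min\Big\{1,\tfrac34\sqrt{\pi/D}\Big\}\le\frac2{\sqrt{1+D}}.\tag{9}$$
So when the test succeeds, $\Phi_j$ maps every $x$ to $x'$.

*The test succeeds with constant probability.* Fix a central $c$, and let $\kappa=ED=2\,\mathrm{Var}\,S(c)$. By Chebyshev's inequality, at least $3/4$ of the mass of $S(c)$ lies on at most $3\sqrt{1+\kappa}$ integers. Its mode therefore has mass at least $1/(4\sqrt{1+\kappa})$.

By log-concavity, $P(S=k)/P(S\ge k)$ is nondecreasing in $k$, and $P(S=k)/P(S\le k)$ is nonincreasing. Comparing $m$ with the mode and using centrality gives $\rho\ge1/(16\sqrt{1+\kappa})$. Also,
$$E\frac1{1+D}=\int_0^1E\,t^D\,dt\le\int_0^1e^{-\kappa(1-t)}dt\le\frac2{1+\kappa},$$
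and hence $E\sqrt{1+D}\ge\sqrt{(1+\kappa)/2}$ by Jensen's inequality.

Put $T=A(v')\sqrt{1+D}/2$. Its two random factors are independent and $EA(v')=\rho$, so $ET\ge t_0:=1/46$. Applying (9) to $v'$, with the distance between $X^3$ and $X^4$, gives $ET^2\le2$. The success probability is thus
$$E\min\{1,T\}\ge E[t_0T-t_0^2T^2/4]\ge t_0^2/2.$$
By Lemma 5, each round is the last with probability at least $10^{-4}$.

*Conclusion.* Extend $(\Phi_j)$ to an infinite i.i.d. sequence, and let $x\sim\pi_p$ be independent of it. Then $\Phi_1\circ\dots\circ\Phi_j(x)$ has law $\pi_p$. It equals the output whenever the algorithm has stopped by round $j$. Letting $j\to\infty$ proves exactness.

By Lemma 5 and (8), a round pulls arm $a$ $O(K_a)$ times in expectation. Wald's identity completes the proof. □

## 5. Lower Bounds on Expected Cost

We use the following inequality (Kaufmann et al., 2016, Lemma 1). Suppose two instances differ only in arm $a$, whose reward laws have KL divergence $d$. Then $d\cdot EN_a$, computed on the first instance, is at least the binary KL divergence between the two probabilities of any event determined at termination.

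**Theorem 4.** *For any Boltzmann rule, every exact algorithm in the Gaussian model has $EN_a=\Omega(K_a)$ for every arm on every instance. In the bounded model, the same holds for a Bernoulli arm $a$ whenever $p_a,c_a\in[1/8,7/8]$.*

*Proof.* Let $\ell=(p_a-c_a)/\epsilon$. By symmetry, assume $\ell\ge0$.

If $\ell>0$, move $p_a$ to $c_a-\epsilon\ell/10$. The divergence per pull is $O(\epsilon^2\ell^2)$. In the Bernoulli case this holds because the new mean lies in $[0.05,0.95]$. The log-odds of selecting $a$ change from $\ell$ to $-\ell/10$. The corresponding binary divergence is
$$\int_{-\ell/10}^{\ell}\Big(u+\frac\ell{10}\Big)\mathrm{sig}'(u)\,du\ \ge\ \frac\ell{10}\Big(\mathrm{sig}(\ell)-\frac12\Big)\ \ge\ \frac{\ell^2}{10(4+2\ell)}.$$
Hence $EN_a=\Omega(1/(\epsilon^2(1+\ell)))=\Omega(K_a-1)$. If $\ell=0$, the same bound follows by letting the displacement of $p_a$ tend to zero.

In the Bernoulli case $K_a-1\ge1/2$, so we are done. In the Gaussian case, $N_a\ge1$ almost surely. Otherwise some $x$ would be returned without pulling $a$, with a positive probability that does not depend on $p_a$. But $\pi_p(x)\to0$ as $p_a$ tends to one of $\pm\infty$. □

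So COALESCE is within a universal constant of every exact algorithm, on each arm of each Gaussian instance. This includes exact algorithms tuned to that instance. Taking $p_a=c_a$ also shows that the per-arm bound $O(1/\epsilon^2)$ for the examples of Section 3 cannot be improved in the Gaussian worst case.

The Fisher information of rule (2) is $\mathrm{Cov}_{\pi_p}(x)/\epsilon^2$. One might therefore expect bounded covariance to be enough for $O(1/\epsilon^2)$ expected pulls per arm. It is not.

**Theorem 5.** *For infinitely many $n$ there are weights $\nu$ on $\{0,1\}^n$ such that $\mathrm{Cov}_{\pi_p}(x)\preceq\frac12\mathrm{Id}$ for every $p$, yet every exact algorithm in the Gaussian model makes $\Omega(\frac{n\log n}{\epsilon^2})$ expected pulls on some instance.*

*Proof.* Let $k$ be a large power of two, $d=k^3$ and $n=k+d$. Let $V$ consist of $k$ orthonormal rows of a normalized Hadamard matrix of order $d$, so its entries are $\pm d^{-1/2}$. Write $2x-\mathbf 1=(\sigma,\omega)\in\{\pm1\}^k\times\{\pm1\}^d$, and set $\nu(x)=\exp(\sigma^TV\omega/4)$.

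Consider any law on $\{\pm1\}^n$ proportional to $\exp(\frac12y^TJy+\langle h,y\rangle)$ with $0\preceq J\prec\mathrm{Id}$. Its covariance is at most $(1-\|J\|)^{-1}\mathrm{Id}$ (Eldan et al., 2022, Theorem 1 and Remark 14). Here we may take
$$J=\frac14\begin{pmatrix}\mathrm{Id}&V\\V^T&\mathrm{Id}\end{pmatrix},$$
whose spectrum lies in $[0,1/2]$. This gives the covariance claim.

*Hard instances.* For $t\in[-1,1]^k$, give the first $k$ arms mean $0$ and the others the means $2\epsilon V^Tt$. The law of $\sigma$ is then proportional to $\prod_a\cosh y_a$, where $y=V^T(t+\sigma/4)$. We have
$$0\le\frac{\|y\|_2^2}2-\sum_a\ln\cosh y_a\le\frac{\|y\|_\infty^2\|y\|_2^2}{12}\le\frac{(5/4)^4k^3}{12d}<\ln2.$$
Also, $\|y\|_2^2/2$ equals $\langle t,\sigma\rangle/4$ plus a term free of $\sigma$. So the law of $\sigma$ is pointwise at most twice that of independent signs with means $\tanh(t_j/4)$.

Suppose an exact algorithm makes at most $Bd/\epsilon^2$ expected pulls on every instance. Draw the $t_j$ independently from the arcsine law on $[-1,1]$. Let $\mathcal E$ be the event that at most $2Bd/\epsilon^2$ pulls are made, and let $\rho=P(\mathcal E)\ge1/2$. Define
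$$A_j(u)=E[\sigma_j\mathbf 1_{\mathcal E}\mid t_j=u].$$

*Each $A_j$ is entire.* The likelihood ratio of $t_j=u$ to $t_j=0$ has the form $L(u)=e^{uW-u^2I/2}$, with $I\le8B$ on $\mathcal E$. For complex $u$ with $|u|\le R$, we have $|L(u)|\le e^{8BR^2}(L(R)+L(-R))$ on $\mathcal E$, so $A_j$ extends to an entire function. Since $|L(u)|=L(\mathrm{Re}\,u)e^{I(\mathrm{Im}\,u)^2/2}$,
$$|A_j(u)|\le e^{4B(\mathrm{Im}\,u)^2}.\tag{10}$$

*Some $A_j$ is close to a function with a pole.* Let $g_j(u)$ be the sign of $A_j(u)-\rho\tanh(u/4)$, and let $b_j=E[g_j(t_j)\tanh(t_j/4)]$. Taking $L^1$ norms under the arcsine law,
$$\sum_j\|A_j-\rho\tanh(\cdot/4)\|_1=E\Big[\mathbf 1_{\mathcal E}\sum_j(\sigma_jg_j(t_j)-b_j)\Big]\le2\sqrt k.$$
The inequality holds because, under the comparison law with independent signs, the summands are independent and centered, with variance at most $1$. So for some $j$, the entire function
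$$H(u)=A_j(u)\cosh(u/4)-\rho\sinh(u/4)$$
has $\|H\|_1\le3/\sqrt k$. On the other hand, $|H(2\pi i)|=\rho\ge1/2$.

*These facts force $B$ to be large.* Expand $H=\sum_l\alpha_lT_l$ in Chebyshev polynomials. Orthogonality gives $|\alpha_l|\le2\|H\|_1$. Cauchy's estimate for $H((w+w^{-1})/2)$ on $|w|=900$ gives $|\alpha_l|\le2M\cdot900^{-l}$, where $M=e^{O(B+1)}$ by (10). Take the geometric mean of these two bounds, and use $|T_l(2\pi i)|\le15^l$:
$$\frac12\le\sum_{l\ge0}2\sqrt{M\|H\|_1}\,2^{-l}\le4\sqrt{3M/\sqrt k}.$$
Hence $B=\Omega(\log k)=\Omega(\log n)$. □

## 6. Related Work and Discussion

The worst-case bound for Explore-$m$ is tight (Kalyanakrishnan et al., 2012). For identifying the $m$ best arms, Chen et al. (2017) obtain instance-wise bounds within doubly logarithmic factors. For $m=1$, the gap-entropy conjecture has been resolved by Aronow et al. (2026) and Yao et al. (2026). Those instance-wise results average over relabelings of the arms and have cost inversely quadratic in the gaps. Our task is different, and we do not improve their bounds. For exact Boltzmann selection of $m$-subsets, optimality holds arm by arm without averaging, and the cost of a distant arm falls as the first power of its gap.

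Bernoulli factories were characterized by Keane & O'Brien (1994). Theorems 1 and 2 are closest in spirit to Nacu & Peres (2005), whose proof that exponential tails force analyticity is the model for Theorem 2(b). Our formulation is the expectations-from-samples model of Dughmi et al. (2017), and Lemma 1 uses the standard Poisson construction that they describe. Niazadeh et al. (2021) and Paes Leme & Niazadeh (2026) build factories for combinatorial objects whose marginals equal the unknown biases, which is a different target from (2).

Markov chains can retain a Boltzmann stationary law despite noisy energies (Ceperley & Dewing, 1999; Sanderski et al., 2026). Chen & Ghahramani (2016) use bandit algorithms for approximate discrete sampling. COALESCE combines perfect sampling for independence chains (Corcoran & Tweedie, 2002) with an auxiliary variable of the kind studied by Andrieu & Roberts (2009).

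The zero-free condition is known as sector stability. Alimohammadi et al. (2021) use it to sample efficiently when the weights are known. The contraction in Lemma 4 is in the tradition of the Kirkwood–Salsburg equations (Ruelle, 1969). It assumes no decomposition of $\ln f$ into local interactions, and inequality (3) takes the place of that assumption. We have not seen the lemma in this form.

Our results have three main limitations. CANCEL may need exponential computation to sample from $\tilde\pi$. The constants are large, and we have run no experiments. Finally, Theorem 2 characterizes exponential tails, and does not determine expected cost for general families. It remains open whether the arm-by-arm optimality of Theorem 3 extends to every family with a zero-free strip of constant width.
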